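\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=magenta]{hyperref}

\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\pto}{\rightharpoonup}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ifz}[3]{\texttt{if}\,(#1>0)\;#2\;#3}

\title{Forward-Mode AD for Higher-Order, Recursive Languages:\\
A Short Proof of the $\omega$PAP Correctness Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

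\begin{document}
\maketitle

\begin{abstract}
Automatic differentiation (AD) of a branching program need not return its derivative. \citet{lew2021} describe what it does return in a call-by-value language with higher-order functions and general recursion. If the primitives are $\omega$PAP functions, then so is every program. If the primitives also come with sound derivatives, then forward-mode AD computes intensional derivatives. We give a short, self-contained proof of both statements, at all types and for primitives of any type. We work with partial maps throughout, so that branching, divergence and recursion all follow from one property, closure under countable joins. This property passes directly from ground types to higher types. At ground types it holds because analytic pieces can be taken to be closed sets, which makes their overlaps easy to remove. The same induction then proves both statements, with no sheaves, gluing category or lifting of the partiality monad.
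\end{abstract}

\section{Introduction}

Forward-mode AD runs a program on dual numbers and differentiates whichever branch the program takes. The result can differ from the true derivative, for instance on a branch taken at a single input. \citet{lee2020} showed that for first-order programs without recursion, built from piecewise analytic (PAP) primitives, the result is an \emph{intensional derivative}: it differentiates each piece of some decomposition of the function into analytic pieces. \citet{lew2021} extended this theorem to recursive, higher-order programs.

Our aim is to prove the extended theorem with as little apparatus as possible. Its two parts answer the following questions.
\begin{itemize}[leftmargin=*]
\item \textbf{Which functions do programs denote?} If every primitive is $\omega$PAP, then every term, of any type, denotes a partial $\omega$PAP function (Proposition~\ref{prop:pap}).
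\item \textbf{What does AD compute?} If, in addition, the translation supplied for each primitive is sound, then the translation of every term is sound (Proposition~\ref{prop:ad}). For a program from $\R^n$ to $\R^m$, with soundness required in all tangent directions, this says that AD halts exactly when the program does and computes an intensional derivative (Corollary~\ref{cor:first}).
\end{itemize}

Two observations make the proof short. The first, in Section~2, is that the pieces of a PAP function may be allowed to overlap. The second, in Section~3, is that a logical relation on \emph{partial} maps needs no separate treatment of gluing, least upper bounds and lifting. One operation covers all three, and it commutes with projection and application, so it has to be examined only at ground types. There it is a union of graphs, and the first observation applies. Section~4 draws the first-order consequences, and the appendix checks that our definitions agree with the earlier ones.

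\textbf{Related work.} Table~\ref{tab} lists the closest proofs. \citet{lew2021} state the theorem and refer to the gluing method of \citet{vakar2020}, which extends that of \citet{huot2020}. \citet{huot2023} develop it in full. They construct a category of spaces with four plot axioms and a partiality monad on it, and then a logical relation with a total and a lifted layer. \citet[Section~10]{nunes2024} give the simplest earlier treatment of the AD part that we know. It already avoids sheaves, but it uses a monadic logical relations framework and imports closure properties of PAP functions. Being set in plain $\omega$-cpos, it does not give the $\omega$PAP part at higher types. We obtain both parts from two first-order lemmas, one induction on types and one induction on terms.

Our proof is still a logical relations argument, and several ingredients are borrowed. Relations on parametrized values go back to \citet{jung1993}, and were applied to AD by \citet{barthe2020} and \citet{huot2020}. Joins of partial maps are a standard interpretation of conditionals and loops; see \citet{cruttwell2021} for a first-order differentiable language. The fact about sets behind Lemma~\ref{lem:overlap} is Corollary~B.9 of \citet{huot2023}, and we prove it by the classical method for partitioning an $F_\sigma$ set. Our contribution is the reduction of the whole theorem to that lemma through a single closure property.

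\begin{table}[t]
\centering\footnotesize
\begin{tabular}{|r|c|c|p{5.1cm}|}
\hline
\textbf{Proof} & \textbf{$\omega$PAP} & \textbf{AD} & \textbf{Supporting structure}\\\hline
\citet{mazza2021} & & a.e. & Traces, stable points, quasivarieties\\
\citet{huot2023} & $\checkmark$ & $\checkmark$ & $\omega$PAP spaces, partiality monad, total and lifted relations\\
\citet{nunes2024} & & $\checkmark$ & Enriched subscones, monad lifting\\
This paper & $\checkmark$ & $\checkmark$ & Joins of partial maps\\\hline
\end{tabular}
\caption{Proofs for languages with branching, recursion and higher-order functions. ``$\omega$PAP'': terms of all types are shown to be $\omega$PAP. ``AD'': AD is shown to compute intensional derivatives (``a.e.'': true derivatives almost everywhere). The earlier papers also treat topics that we do not, such as adequacy, reverse mode or recursive types.}
\label{tab}
\end{table}

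\section{Background: PAP functions and intensional derivatives}

We first recall the definitions of \citet{lee2020}. We then explain why their use of partitions is awkward for recursion, and remove the difficulty.

\subsection{First-Order Functions}

We identify a partial map $\phi:X\pto Y$ with its graph, or with a total map into $Y_\bot$. The partial identity on $V$ is $\id_V$. Pairing and application are pointwise,
\[
\langle\phi,\psi\rangle(x)=(\phi(x),\psi(x)),\qquad (\phi\cdot a)(x)=\phi(x)(a(x)),
\]
and are undefined as soon as any subexpression is.

\begin{definition}
An \emph{analytic set} has the form $\{x\in O\mid g_1(x)\le0,\dots,g_r(x)\le0\}$, where $O\subseteq\R^n$ is open, $r\ge0$, and each $g_j:O\to\R$ is analytic. (Strict inequalities can be absorbed into $O$.) A \emph{c-analytic set} is a countable union of analytic sets. A \emph{piece} $(A,f)$ consists of an analytic set $A$ and an analytic map $f$ from an open superset of $A$ to some $\R^k$.
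\end{definition}

It is immediate that open sets are analytic, as are finite intersections of analytic sets and their preimages under analytic maps.

\begin{definition}
A map $\phi:\R^n\pto\R^k$ is \emph{PAP} if
\begin{equation}\label{eq:pap}
\phi=\bigcup_i f_i|_{A_i}
\end{equation}
for countably many pieces $(A_i,f_i)$ with the $A_i$ disjoint. The map $G$ that equals the Jacobian $Jf_i$ on each $A_i$ is then an \emph{intensional derivative} of $\phi$.
\end{definition}

AD is run with a tangent vector $w$, taken from a set $W$ of \emph{directions}. We allow two choices: $W=\R^n$, which gives Jacobians, and $W=\{1\}$ with $n=1$, which gives derivatives of curves. The proofs are the same for both.

\begin{definition}
A \emph{dual pair over $W$} is a pair $(\phi,\phi')$ such that $\phi$ is PAP, $\dom\phi'=\dom\phi\times W$, and $\phi'(x,w)=(\phi(x),G(x)w)$ for some intensional derivative $G$ of $\phi$. Equivalently, writing $Tf(x,w)=(f(x),Jf(x)w)$,
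\begin{equation}\label{eq:dual}
(\phi,\phi')=\Big(\bigcup_i f_i|_{A_i},\ \bigcup_i Tf_i|_{A_i\times W}\Big)
\end{equation}
for countably many pieces with the $A_i$ disjoint.
\end{definition}

Operations on pairs are componentwise. The domain of a pair means that of its first component. To restrict a pair to $V$ is to restrict its components to $V$ and $V\times W$.

\subsection{The Challenge: Growing Domains and Overlapping Pieces}

Recursion requires limits of partial maps with growing domains $U_0\subseteq U_1\subseteq\cdots$. One would like to partition the limit's domain into the sets $U_{i+1}\setminus U_i$, but these need not be c-analytic. For example, the Cantor set is a difference of two open sets, and \citet{lew2021} point out that it is not c-analytic. The remedy is to subtract only \emph{closed} sets.

\begin{lemma}[Overlaps are harmless]\label{lem:overlap}
A partial map of the form \eqref{eq:pap} is PAP, and a pair of partial maps of the form \eqref{eq:dual} is a dual pair, even if the $A_i$ are not disjoint.
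\end{lemma}

\begin{proof}
An analytic set $A=\{x\in O\mid g_j(x)\le0\text{ for all }j\}$ is the union of the sets $A\cap B$, where $B$ ranges over the closed balls inside $O$ with rational centre and radius. Each $A\cap B$ is analytic and closed in $\R^n$. We may therefore assume that $A_0,A_1,\dots$ are closed. Then $A_i\setminus\bigcup_{j<i}A_j$ is the intersection of $A_i$ with an open set, so it is analytic. Replacing each $A_i$ by this set makes the pieces disjoint and leaves the maps unchanged.
\end{proof}

\begin{lemma}\label{lem:ground}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item PAP maps, and dual pairs over $W$, are closed under single-valued countable unions and under restriction to c-analytic sets.
\item If $\phi:\R^n\pto\R^k$ and $\psi:\R^k\pto\R^l$ are PAP, so is $\psi\circ\phi$. If $(\phi,\phi')$ and $(\psi,\psi')$ are dual pairs over $W$ and $\R^k$ respectively, then $(\psi\circ\phi,\psi'\circ\phi')$ is a dual pair over $W$.
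\end{enumerate}
\end{lemma}

\begin{proof}
Closure under unions follows at once from Lemma~\ref{lem:overlap}. Restriction and composition distribute over unions, so it suffices to treat single pieces. The restriction of $(A,f)$ to an analytic set $B$ is the piece $(A\cap B,f)$. The composite of $(A,f)$ with $(B,g)$ is the piece $(A\cap f^{-1}(B),g\circ f)$, and $T(g\circ f)=Tg\circ Tf$ by the chain rule.
\end{proof}

In particular, if $\phi$ is PAP and $V$ is c-analytic, then $\id_V$ is PAP and $\phi^{-1}(V)=\dom(\id_V\circ\phi)$ is c-analytic.

\section{$\omega$PAP Semantics with Partial Plots}

We now set out the language of \citet{lew2021}, state the two parts of their theorem in terms of partial maps, and prove them together.

\subsection{The Language}

\textbf{Syntax.} Types and terms are
\[
\tau::=\R^k\mid\tau\times\tau\mid\tau\to\tau,\qquad
e::=x\mid c\mid e_1\,e_2\mid\lambda x.e\mid\ifz{e_1}{e_2}{e_3}\mid\mu f.e,
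\]
with the usual simple typing. Constants $c$ may have any type, and include pairing and projections. A guard has type $\R$. In $\mu f.e$, both $f$ and $e$ have the same function type. We take the body $e$ to be an abstraction, reading any other body as $\lambda x.\,e\,x$. A context $\Gamma$ is identified with the product of its types, or with $\R^0$ if it is empty.

\textbf{Semantics.} A type $\tau$ will denote an $\omega$-cpo $\sem\tau$, that is, a poset in which increasing sequences have least upper bounds (lubs). A partial map is \emph{continuous} if, as a map into $Y_\bot$, it is monotone and preserves these lubs. A term $\Gamma\vdash e:\tau$ will denote a map $\sem e:\sem\Gamma\pto\sem\tau$. Variables denote projections, constants denote constant maps, and
\[
\sem{e_1\,e_2}=\sem{e_1}\cdot\sem{e_2},\qquad
\sem{\lambda x.e}(d)=\sem e(d,-),\qquad
\sem{\mu f.e}(d)=\bigvee_i F_i(d).
\]
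Here $F_0(d)$ is the nowhere-defined function and $F_{i+1}(d)=\sem e(d,F_i(d))$. A conditional denotes $\sem{e_2}$ where $\sem{e_1}>0$, denotes $\sem{e_3}$ where $\sem{e_1}\le0$, and is undefined elsewhere.

\subsection{$\omega$PAP Functions}

We regard a plot on $U\subseteq\R^n$ as a partial map on $\R^n$ with domain $U$. No separate notion of lifted plot is then needed.

\begin{definition}
By induction on $\tau$, we define a poset $\sem\tau$ and a set $\cP_\tau$ of \emph{plots} $\phi:\R^n\pto\sem\tau$, where $n$ is arbitrary.
\begin{itemize}[leftmargin=*,nosep]
\item $\sem{\R^k}$ is $\R^k$ with the discrete order. Its plots are the PAP maps.
\item $\sem{\tau\times\sigma}=\sem\tau\times\sem\sigma$. Its plots are the maps whose two projections are plots.
\item $\sem{\tau\to\sigma}$ is the set of \emph{partial $\omega$PAP functions}, ordered pointwise. These are the continuous maps $f:\sem\tau\pto\sem\sigma$ with $f\circ a\in\cP_\sigma$ for all $a\in\cP_\tau$. A map $\phi:\R^n\pto\sem{\tau\to\sigma}$ is a plot if $\dom\phi$ is c-analytic and $(\phi\circ h)\cdot a\in\cP_\sigma$ for all $m$, all PAP $h:\R^m\pto\R^n$ and all $a\in\cP_\tau$ on $\R^m$.
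\end{itemize}
\end{definition}

\begin{proposition}[Programs are $\omega$PAP]\label{prop:pap}
Suppose that the primitives are $\omega$PAP, meaning that each constant of each type $\sigma$ denotes an element of $\sem\sigma$. Then for every term $\Gamma\vdash e:\tau$, the map $\sem e:\sem\Gamma\pto\sem\tau$ is well defined and is a partial $\omega$PAP function.
\end{proposition}

\subsection{Automatic Differentiation}

\textbf{The AD macro.} On types, $\cD\R^k=\R^k\times\R^k$, and $\cD$ commutes with $\times$ and $\to$. On terms, $\cD$ fixes variables and commutes with application, $\lambda$ and $\mu$. It replaces each constant $c:\tau$ by a given constant $c_\cD:\cD\tau$, and
\[
\cD\big(\ifz{e_1}{e_2}{e_3}\big)=\ifz{\pi_1(\cD e_1)}{(\cD e_2)}{(\cD e_3)}.
\]

\textbf{Correctness of AD.} Fix $n$ and $W$.

\begin{definition}
We define sets $\cS_\tau$ of pairs of maps $\phi:\R^n\pto\sem\tau$ and $\phi':\R^n\times\R^n\pto\sem{\cD\tau}$.
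\begin{itemize}[leftmargin=*,nosep]
\item $\cS_{\R^k}$ consists of the dual pairs over $W$.
\item A pair is in $\cS_{\tau\times\sigma}$ if its two projections are in $\cS_\tau$ and $\cS_\sigma$.
\item A pair $(\phi,\phi')$ is in $\cS_{\tau\to\sigma}$ if both components are plots, $\dom\phi'=\dom\phi\times W$, and $(\phi,\phi')|_V\cdot(a,a')\in\cS_\sigma$ for all c-analytic $V\subseteq\R^n$ and all $(a,a')\in\cS_\tau$.
\end{itemize}
A constant $c:\tau$ is \emph{sound} if the constant pair with values $(c,c_\cD)$ and domain $\R^n$ is in $\cS_\tau$.
\end{definition}

At every type, a plot has c-analytic domain, and a member of $\cS_\tau$ is a pair of plots with $\dom\phi'=\dom\phi\times W$. At ground types this holds because $Tf$ and $A\times W$ are analytic. Products inherit it, and at function types it is part of the definitions.

\begin{proposition}[AD is correct]\label{prop:ad}
Suppose that the primitives and their translations are $\omega$PAP, and that the constants occurring in $\Gamma\vdash e:\tau$ are sound. If $(\gamma,\gamma')\in\cS_\Gamma$, then
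\[
\big(\sem e\circ\gamma,\ \sem{\cD e}\circ\gamma'\big)\in\cS_\tau.
\]
In particular, these two maps have domains $V$ and $V\times W$ for the same c-analytic set $V$.
\end{proposition}

\subsection{One Proof for Both Propositions}

Let $\cC$ stand for $\cP$ or $\cS$. Each argument below is read first with $\cC=\cP$ and then with $\cC=\cS$, using this dictionary.
\begin{center}\small
\begin{tabular}{|l|l|l|}
\hline
 & $\cC=\cP$ & $\cC=\cS$\\\hline
\emph{family} & a partial map $\phi$ & a pair $(\phi,\phi')$\\
\emph{reparametrization} & a PAP map & $(\id_V,\id_{V\times W})$, with $V$ c-analytic\\
\emph{side condition} & $\dom\phi$ is c-analytic & $\phi,\phi'$ are plots and $\dom\phi'=\dom\phi\times W$\\
$e[\gamma]$ & $\sem e\circ\gamma$ & $(\sem e,\sem{\cD e})\circ\gamma$\\\hline
\end{tabular}
\end{center}
In both cases reparametrizations are closed under composition, and restriction to a c-analytic set is precomposition with one of them. In both cases a family $\phi$ lies in $\cC_{\tau\to\sigma}$ exactly when it satisfies the side condition and
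\begin{equation}\label{eq:fun}
(\phi\circ h)\cdot a\in\cC_\sigma\quad\text{for all reparametrizations $h$ and all $a\in\cC_\tau$.}\tag{$*$}
\end{equation}

\begin{definition}
Let $\phi_0,\phi_1,\dots$ be a finite or infinite sequence of partial maps into an $\omega$-cpo. Suppose that at each $x$, those values $\phi_i(x)$ that are defined increase weakly with $i$. The \emph{join} of the sequence has domain $\bigcup_i\dom\phi_i$ and sends $x$ to the lub of those values.
\end{definition}

Gluing maps with disjoint domains is a join. So is the lub of a chain of partial maps, and the nowhere-defined map is the empty join.

\begin{lemma}[Joins]\label{lem:join}
Each $\sem\tau$ is an $\omega$-cpo, with lubs computed componentwise at product types and pointwise at function types. Each $\cC_\tau$ is closed under joins and under precomposition with reparametrizations.
\end{lemma}

\begin{proof}
We use induction on the type. At $\R^k$ the order is discrete, so a join is a union, and Lemma~\ref{lem:ground} applies. At a product type, both operations commute with the projections.

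Consider $\tau\to\sigma$. The pointwise lub $f$ of a chain $(f_i)$ in $\sem{\tau\to\sigma}$ is continuous. For $a\in\cP_\tau$, the map $f\circ a$ is the join of the plots $f_i\circ a$, and hence a plot. So $f\in\sem{\tau\to\sigma}$, and lubs are pointwise. Consequently, if $\phi$ is the join of families $\phi_i\in\cC_{\tau\to\sigma}$, then $(\phi\circ h)\cdot a$ is the join of the families $(\phi_i\circ h)\cdot a\in\cC_\sigma$. Thus joins preserve \eqref{eq:fun}. Reparametrizations preserve \eqref{eq:fun} because they compose.

Both operations also preserve the side condition. For $\cP$, countable unions and PAP preimages of c-analytic sets are c-analytic. For $\cS$, the components remain plots by the case of $\cP$, and the equation between their domains survives unions and restrictions.
\end{proof}

Closure under restriction has two immediate consequences.
\begin{itemize}[leftmargin=*]
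\item \textbf{(Pairing.)} If $\phi\in\cC_\tau$ and $\psi\in\cC_\sigma$, then $\langle\phi,\psi\rangle\in\cC_{\tau\times\sigma}$, since its projections are restrictions of $\phi$ and $\psi$.
\item \textbf{(Constants.)} A constant map from a c-analytic set to $\sem\tau$ is a plot, by induction on $\tau$. At a function type, if $\phi$ has constant value $f$, then $(\phi\circ h)\cdot a$ is a restriction of the plot $f\circ a$ to a c-analytic set.
\end{itemize}

\begin{proof}[Proof of Propositions~\ref{prop:pap} and~\ref{prop:ad}]
We show by induction on $\Gamma\vdash e:\tau$ that
\[
e[\gamma]\in\cC_\tau\quad\text{for all }\gamma\in\cC_\Gamma.
\]
When $\cC=\cP$, we show at the same time that $\sem e$ takes its values in $\sem\tau$ and is continuous. The first point needs checking only for $\lambda$ and $\mu$. Continuity holds for the usual reason: lubs of functions are pointwise, and the semantic clauses use only projections, constants, pairing, composition, evaluation, currying, case distinction on a discrete value, and lubs of chains. All of these preserve continuity \citep[Chapter~8]{winskel1993}.

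\emph{Variables.} The family $x[\gamma]$ is a projection of $\gamma$.

\emph{Constants.} The family $c[\gamma]$ is the restriction to $\dom\gamma$ of a constant family. That family lies in $\cP_\tau$ by (Constants), or in $\cS_\tau$ by soundness.

\emph{Application.} We have $(e_1\,e_2)[\gamma]=e_1[\gamma]\cdot e_2[\gamma]$. Apply \eqref{eq:fun} with $h$ the identity.

\emph{Abstraction.} For $d\in\sem\Gamma$, the function $\sem e(d,-)$ sends a plot $a$ to $\sem e\circ\langle d,a\rangle$. This is a plot by (Constants), (Pairing) and induction. Hence $\sem e(d,-)$ is $\omega$PAP, as required. Now let $\phi=(\lambda x.e)[\gamma]$. Then
\[
(\phi\circ h)\cdot a=e[\langle\gamma\circ h,a\rangle],
\]
so \eqref{eq:fun} holds by Lemma~\ref{lem:join}, (Pairing) and induction. The side condition holds because each component of $\phi$ has the same domain as the corresponding component of $\gamma$. When $\cC=\cS$, these components are plots by Proposition~\ref{prop:pap}, applied to $\lambda x.e$ and its translation.

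\emph{Conditionals.} By induction $e_1[\gamma]\in\cC_\R$. Let $g$ be this PAP map, or its first component when $\cC=\cS$. The sets $V_+=g^{-1}(0,\infty)$ and $V_-=g^{-1}(-\infty,0]$ are disjoint and c-analytic. When $\cC=\cS$, the translated guard at $(x,w)$ is also $g(x)$, by the definition of a dual pair. In both cases, therefore, $(\ifz{e_1}{e_2}{e_3})[\gamma]$ is the join of $e_2[\gamma]|_{V_+}$ and $e_3[\gamma]|_{V_-}$. Apply Lemma~\ref{lem:join}.

\emph{Recursion.} The empty family is a join, so it belongs to $\cC$ at every type. In particular, $F_0(d)$ is $\omega$PAP. The iterates $F_i(d)$ increase by monotonicity, and their lub lies in $\sem\tau$ by Lemma~\ref{lem:join}. Let $\phi_0$ be the constant family on $\dom\gamma$ whose value, in each component, is the nowhere-defined function. It satisfies the side condition by (Constants), and \eqref{eq:fun} because $(\phi_0\circ h)\cdot a$ is empty. So $\phi_0\in\cC_\tau$. By (Pairing) and the induction hypothesis for $e$, each $\phi_{i+1}=e[\langle\gamma,\phi_i\rangle]$ lies in $\cC_\tau$ as well. The family $(\mu f.e)[\gamma]$ is the join of the $\phi_i$, and Lemma~\ref{lem:join} applies once more.
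\end{proof}

\section{Applications to Programs of First-Order Type}

We close with the consequences for a term $x:\R^n\vdash e:\R^m$, which may use recursion and higher-order functions internally.

\textbf{AD computes intensional derivatives.}

\begin{corollary}\label{cor:first}
If the primitives are $\omega$PAP, then $\sem e$ is PAP, and its domain $U$ is c-analytic. Suppose also that their translations are $\omega$PAP and that the constants in $e$ are sound for $W=\R^n$. Then $\sem{\cD e}$ has domain $U\times\R^n$, and there is an intensional derivative $G$ of $\sem e$ such that
\[
\sem{\cD e}(x,w)=(\sem e(x),G(x)w)\qquad\text{for all }x\in U,\ w\in\R^n.
\]
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:pap} to the plot $\id$, and Proposition~\ref{prop:ad} to the dual pair $(\id,\id)$.
\end{proof}

\textbf{The usual primitives satisfy the hypotheses.} Two pieces pair to a piece $(A\cap B,\langle f,g\rangle)$. Hence $\R^k\times\R^l$ and $\R^{k+l}$ carry the same $\cP$ and $\cS$, up to regrouping coordinates. Let $c:\R^k\pto\R^l$ be PAP with intensional derivative $G$, and put $c_\cD(x,w)=(c(x),G(x)w)$. By Lemma~\ref{lem:ground}, both maps are $\omega$PAP, and $c$ is sound for every $n$ and $W$. Numerals with $c_\cD=(c,0)$ are sound because they are single pieces. Projections and the pairing constant, translated to themselves, satisfy the hypotheses by the product clauses and (Pairing).

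\textbf{AD is correct almost everywhere.} As in \citet{lew2021}, we recover the forward-mode guarantee of \citet{mazza2021} for this language and these primitives. We use one classical fact: if an analytic function on a connected open subset of $\R^n$ is not identically zero, then its zero set is Lebesgue-null \citep{mityagin2020}.

\begin{corollary}
Under all the hypotheses of Corollary~\ref{cor:first}, for almost every $x\in U$ the map $\sem e$ is defined and analytic near $x$, and $G(x)=J\sem e(x)$.
\end{corollary}

\begin{proof}
Let $(A,f)$ be one of the countably many pieces that define $G$, with $A=\{x\in O\mid g_j(x)\le0\text{ for all }j\}$. The claim holds in the interior of $A$. Cover $O$ by countably many open balls inside it, and on each ball discard the $g_j$ that vanish identically. A point of $A$ in that ball is interior to $A$ unless one of the remaining $g_j$ vanishes there, which happens only on a null set.
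\end{proof}

\appendix
\section{Appendix}

This appendix compares our definitions with those of \citet{lew2021}. The proofs above do not depend on it.

\subsection{The plots are the same}

We check by induction on types that their $\sem\tau$ is ours, and that their $\cP^U_\tau$ is $\{\phi\in\cP_\tau\mid\dom\phi=U\}$. Only the clause for plots of function type differs. For $\phi$ with domain $U$, they test $(\phi\circ h)\cdot a$ only when $h$ takes values in $U$ and $\dom h=\dom a$. Given arbitrary $h$ and $a$, restrict both to the c-analytic set $h^{-1}(U)\cap\dom a$. By Lemma~\ref{lem:join} this gives a test of their form, and it does not change $(\phi\circ h)\cdot a$. So the clauses are equivalent, and Proposition~\ref{prop:pap} is the proposition of their Section~3.2. Their four plot axioms follow from Lemma~\ref{lem:join} and (Constants).

\subsection{The correctness relation and the hypothesis on primitives}

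Write $\cS^U_\tau$ for the pairs in $\cS_\tau$ with domain $U$. For a context with one variable, Proposition~\ref{prop:ad} then takes the form of the proposition in their Section~3.3.

\textbf{Ground types.} They ask that a pair give a correct intensional derivative after precomposition with any PAP map $h$ and any intensional derivative of $h$. If $h$ may have any number of variables, this is our clause for $W=\R^n$: take $h=\id_U$ in one direction, and use Lemma~\ref{lem:ground}(ii) in the other. If $h$ ranges over curves, it says that each precomposite satisfies our clause for $W=\{1\}$, and Proposition~\ref{prop:ad} applies to each of them. This is why we allow both choices of $W$.

\textbf{Higher types.} They do not write these clauses out, but refer to the construction of \citet{vakar2020}. The clauses are displayed there and, for PAP curves, in Definitions~III.3 and~III.4 of \citet{huot2023}. The product clause is ours. Two partial maps are related when they have the same domain and are related on it, which is our membership in $\cS_\tau$. The displayed function clause tests a pair $\phi$ with domain $U$ only on arguments in $\cS^U_\tau$. We check that these tests imply ours.

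Since $\phi|_V\cdot a=\phi\cdot a|_{V\cap U}$, it suffices to show that $\phi\cdot a\in\cS_\sigma$ whenever $a\in\cS_\tau$ and $\dom a\subseteq U$. As in Lemma~\ref{lem:overlap}, write $\dom a=\bigcup_iK_i$ with each $K_i$ closed and analytic. Choose $z\in\cS_\tau$ with domain $\R^n$, built from zeros, pairs and nowhere-defined functions. The join $a_i$ of $a|_{K_i}$ and $z|_{U\setminus K_i}$ lies in $\cS^U_\tau$, so $\phi\cdot a_i\in\cS_\sigma$. Finally, $\phi\cdot a$ is the join of the restrictions of the $\phi\cdot a_i$ to the disjoint analytic sets $K_i\setminus\bigcup_{j<i}K_j$. It lies in $\cS_\sigma$ by Lemma~\ref{lem:join}.

\textbf{Primitives.} Apply the preceding paragraph to the constant pair $(c,c_\cD)$, with $c:\R\to\R$, $U=\R$ and $W=\{1\}$. It shows that $c$ is sound exactly when, for every total PAP $f:\R\to\R$ with intensional derivative $g$, the map $c_\cD\circ\langle f,g\rangle$ pairs $c\circ f$ with one of its intensional derivatives. This is the requirement that \citet{lew2021} state for such primitives.

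\end{document}
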